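\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\MISE}{MISE}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Real}{Re}

\begin{document}

\title{Exact minimax density estimation on the circle from rounded data over first-order Sobolev balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klar, Milo\v sevi\'c and Obradovi\'c estimate a circular density from rounded data by a Fej\'er kernel estimator with a Berkson correction. This paper studies how far its maximal mean integrated squared error over the class $\int f'^2\le Q$ can be improved, when $n$ observations are rounded to an even number $N\to\infty$ of equally spaced points. We find the exact asymptotic minimax risk. It exceeds Pinsker's bound when $N=O(n^{1/3})$, and it changes form at a critical value of $nQ/N^3$. Asymptotically, no estimator gains more than 10\% over the Berkson--Fej\'er estimator of the best order. However, no choice of the order is asymptotically minimax when $n/N^3$ has a finite positive limit.

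In that regime, rounding also destroys the free adaptation known for exact data. An estimator that is asymptotically minimax for all $Q\ge Q_0$ exists if and only if $Q_0$ is at least the critical radius.
\end{abstract}

\section{Introduction}

The effect of rounding on statistical estimates has been studied since the moment corrections of \cite{SH:1898}. For kernel density estimators, it was quantified by \cite{HA:1982}, \cite{SS:1985} and \cite{HW:1996}, and \cite{WW:2013} treated it as a measurement error. The question is especially relevant on the circle, where observations are often recorded as months, hours or compass points.

\cite{KMO:2024} studied the circular density estimator based on the Fej\'er kernel of order $m$. For exact data and $\theta_1(f)=\int_{-\pi}^{\pi}f'^2=Q$, they obtained the asymptotic mean integrated squared error (MISE) $m/(3\pi n)+Q/m^2$. Its minimizer and minimum are
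\begin{align}\label{pinsker}
m_{opt}=(6\pi Qn)^{1/3},\qquad R_n^0(Q)=\frac{m_{opt}}{2\pi n}.
\end{align}
For rounded data, they convolve the estimator with the uniform density on a rounding cell, as in a Berkson error model, and select $m$ as for exact data. Their simulations and their analysis of monthly rainfall support this correction, but no risk bound for rounded data is given.

Our aim is to find out what the best estimator can achieve in this situation. Let $\cF(Q)$ be the set of periodic, absolutely continuous densities with $\theta_1(f)\le Q$. Suppose that the sample is rounded to $N$ equally spaced points, where $N$ is even and tends to infinity. We obtain three results on the minimax MISE $R_{n,N}(Q)$ over $\cF(Q)$.

First, if $N=O(n^{1/3})$, then
\[
R_{n,N}(Q)=\frac{N}{2\pi n}\big(\rho(q_n)+o(1)\big),\qquad q_n=\frac{8\pi nQ}{N^3},
\]
with the function $\rho$ defined in \eqref{rho}. There is a critical value $q_*\in(0,\infty)$ beyond which the optimal kernel no longer changes with $n$. For $q_n\ge q_*$, the risk equals $4Q/N^2+(\gamma+o(1))N/(2\pi n)$, where $0.36<\gamma<0.43$.

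Second, let $8\pi n/N^3\to\beta\in(0,\infty)$. Then one estimator can be asymptotically minimax for all $Q\ge Q_0$ if and only if $\beta Q_0\ge q_*$. The negative part applies to all estimators, and hence to every refinement of plug-in bandwidth selection.

Third, the Berkson--Fej\'er estimator of the best order has asymptotic efficiency at least $9/10$. It is not fully efficient if $q_n$ has a finite positive limit. If this limit is small, the Berkson correction is even harmful: to leading order, the costs of rounding for the minimax estimator, the uncorrected Fej\'er estimator and the Berkson--Fej\'er estimator are in the ratio $4:5:6$.

\smallskip
The paper is organized in the following way. Subsection \ref{sec:overview} recalls the theory for exact data. Section \ref{sec:minimax} derives the minimax risk, Section \ref{sec:adapt} treats an unknown radius, and Section \ref{sec:fejer} deals with the Fej\'er estimators. Two appendices contain the deterministic calculations.

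\subsection{Overview of exact minimax results without rounding}\label{sec:overview}

\cite{PI:1980} found the asymptotic minimax risk over ellipsoids in Gaussian noise, and \cite{EP:1982} extended his theorem to densities. For our class, their result states that the minimax MISE over $\cF(Q)$, based on $n$ exact observations, is $(1+o(1))R^0_n(Q)$. Indeed, Pinsker's weights for this class are the Fej\'er weights. \cite{EF:1985} showed that a single estimator attains this bound for all $Q$. Related results include \cite{NU:1985} for regression on a fine grid and, more recently, the refinements of \cite{AL:2025}. In these works, the observation scheme, the loss and the ellipsoid are, at least asymptotically, diagonal in one basis. This fails if the cell width is comparable to the bandwidth, since frequencies that differ by a multiple of $N$ are confounded. We are not aware of a published exact constant for this case.

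For non-diagonal problems, \cite{PZ:1986} describes linear minimax estimators by least favourable covariance matrices, and \cite{JN:2018} show that linear estimators in Gaussian noise are minimax up to a logarithmic factor. The extremal problem below belongs to this circle of ideas. It is also of the type considered by \cite{ST:1967} and in optimal recovery \citep{MM:1979}. Our use of the van Trees inequality follows \cite{GL:1995} and \cite{BL:1995}.

A price for adaptation is familiar under pointwise loss \citep{LE:1990,BRL:1996}. Here it arises under integrated squared loss and for a different reason: two priors on different balls generate exactly the same law of the rounded data, but call for different reconstructions inside the cells.

\section{Circular density estimation from rounded data}\label{sec:minimax}

Let $X_1,\dots,X_n$ be i.i.d.\ with circular density $f$, and let $N=2L$ be even. We observe only the nearest multiples $X_1^\star,\dots,X_n^\star$ of $2\pi/N$. An estimator $\hat f$ is any function of these observations with values in real $L^2[-\pi,\pi]$. Put
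\[
R_{n,N}(Q)=\inf_{\hat f}\sup_{f\in\cF(Q)}\MISE(f;\hat f),\qquad
\cR_n(\hat f;Q)=\frac{2\pi n}{N}\sup_{f\in\cF(Q)}\MISE(f;\hat f).
\]
A sequence of estimators is \emph{asymptotically minimax} on $\cF(Q)$ if its maximal MISE is $(1+o(1))R_{n,N}(Q)$. Limits refer to $n\to\infty$ with $N=N(n)$ and fixed $Q>0$. The symbol $\asymp$ denotes two-sided bounds with absolute constants.

Write
\[
\phi_k=\int_{-\pi}^{\pi}f(\theta)e^{-ik\theta}d\theta,\qquad
\hat\phi_k=\frac1n\sum_{l=1}^ne^{-ikX_l^\star},\qquad
\lambda(u)=\frac{\sin(\pi u/2)}{\pi u/2}.
\]
Integrating the Fourier series of $f$ over the cell of a grid point $x$ gives
\begin{align}\label{alias}
P(X_1^\star=x)=\frac1N\sum_{k\in\Z}\lambda(k/L)\phi_ke^{ikx},\qquad
\E\hat\phi_k=\sum_{j\in\Z}\lambda(k/L+2j)\,\phi_{k+jN}.
\end{align}
We therefore group the frequencies modulo $N$. For $t\in[0,1]$, let
\[
u_j=t+2j,\qquad \lambda_j=\lambda(u_j),\qquad \Lambda=(\lambda_j)_{j\in\Z},\qquad (Av)_j=|u_j|v_j .
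\]
The dependence on $t$ is suppressed, and $t=k/L$ whenever an index $k$ is present. We write $|\cdot|$ for the norm of $\ell^2(\Z)$, $e_j$ for the unit vectors, $\ip{\Lambda}{z}=\sum_j\lambda_jz_j$, and $\cH$ for the space of real sequences with $\sum_j(1+j^2)v_j^2<\infty$. We have $|Av|\ge t|v|$ and, by Lemma \ref{lem:basic}, $|\Lambda|=1$.

For $0\le k\le L$, put $z_k=\sqrt n\,(\phi_{k+jN})_{j\in\Z}$ and $Y_k=\sqrt n\,\hat\phi_k$. Define $\hat z_k$ in the same way as $z_k$ from the Fourier coefficients of $\hat f$. Then $\E Y_k=\ip{\Lambda}{z_k}$ and $\Var Y_k=1-|\E\hat\phi_k|^2\le1$. By Parseval's identity,
\begin{align}\label{parseval}
\frac{2\pi n}{N}\int_{-\pi}^{\pi}(\hat f-f)^2=\frac1L\sideset{}{'}\sum_{k=0}^{L}|\hat z_k-z_k|^2,\qquad
\frac{8\pi n}{N^3}\,\theta_1(f)=\frac1L\sideset{}{'}\sum_{k=0}^{L}|Az_k|^2,
\end{align}
where the prime gives weight $1/2$ to $k=0$ and $k=L$.

An even real function $\kappa$ with $\kappa(0)=1$ defines the kernel estimator
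\[
\hat f_\kappa(\theta)=\frac1{2\pi}\sum_{k\in\Z}\kappa(k/L)\,\hat\phi_k\,e^{ik\theta}.
\]
It has $\hat z_k=Y_kc$ with $c=(\kappa(u_j))_{j\in\Z}$. Consider the bias condition
\begin{align}\tag{$B_p$}
|\ip{\Lambda}{z}c-z|^2\le p\,|Az|^2\qquad\text{for all }z\in\cH ,
\end{align}
which extends to complex $z$ by taking real and imaginary parts. If it holds for all $t\in[0,1]$, then \eqref{parseval} yields
\begin{align}\label{upper}
\cR_n(\hat f_\kappa;Q)\le p\,q_n+\frac1L\sum_{k\ge1}\kappa(k/L)^2 .
\end{align}

\subsection{An extremal problem for confounded frequencies}

For $0<t<\mu\le1$, define
\begin{align}\label{V}
V=V(t,\mu)=\sup\Big\{|v|-\frac{|Av|}{\mu}:\ v\in\cH,\ \ip{\Lambda}{v}=1\Big\}.
\end{align}
If $\Lambda$ is replaced by $e_0$, which corresponds to exact data, this is the Fej\'er weight $1-t/\mu$. The next lemma is proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:extremal}
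Let $0<t<\mu\le 1$ and $p=\mu^{-2}$.
\begin{enumerate}
\item[a)] The supremum in \eqref{V} is attained at a unique $v$. Both $v\in\ell^2$ and $|Av|$ are continuous in $(t,\mu)$, and
$(1-t/\mu)/\lambda(t)\le V\le\pi(1-t)$.
\item[b)] Put
\[
\tau=\frac{\mu|v|}{|Av|}-1>0,\qquad s=\frac{\tau}{1+\tau},\qquad c=sv,\qquad \nu=\mu^2(1-s).
\]
Then $|c|=V$, and $c$ satisfies $(B_p)$ with equality at $z=v$. Every vector satisfying $(B_p)$ has norm at least $V$. Moreover, $\mu t\le\nu<1$ and
\begin{align}\label{explicit}
\frac{v_j}{|v|}=\frac{\nu V\lambda_j}{\nu-u_j^2},\qquad j\in\Z .
\end{align}
\item[c)] For fixed $t$, the quantities $|v|$, $|Av|$ and $|Av|/|v|$ are nondecreasing in $\mu$.
\item[d)] Write $d=1-t$ and $\eps=1-\mu$. There is $d_0>0$ such that
\[
(s+\eps)^3\asymp d^2(d^2+\eps)\qquad\text{if } 2\eps\le d\le d_0 .
\]
Further, $|v|\le Cd^{-1/3}$ for all $0<t<\mu\le1$, with an absolute constant $C$.
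\end{enumerate}
\end{lemma}

For $\mu\le t<1$, we set $V=\tau=s=0$ and $c=0$, so that $(B_p)$ still holds. We shall use the identities
\begin{gather}
\tau|Av|^2=\mu V|Av|,\qquad s|v|^2=V^2+p\tau|Av|^2, \label{id1}\\
|c'|^2+\tau|c'-g|^2=s|g|^2+(1+\tau)|c'-sg|^2\qquad(c',g\in\ell^2). \label{id2}
\end{gather}
Define
\[
W(\mu)=\int_0^\mu V^2\,dt,\qquad S(\mu)=\int_0^\mu\tau|Av|^2\,dt,\qquad \gamma=W(1),\qquad q_*=S(1),
\]
and
\begin{align}\label{rho}
\rho(q)=\min_{0<\mu\le1}\Big\{\frac{q}{\mu^2}+W(\mu)\Big\},\qquad q>0 .
\end{align}
By Lemma \ref{lem:extremal} and \eqref{id1}, both integrands are uniformly bounded. Hence $W$ and $S$ are continuous, and $S$ increases strictly from $0$ to $q_*<\infty$.

The minimum in \eqref{rho} is attained at $\mu_q=S^{-1}(\min\{q,q_*\})$. To see this, take $\mu=\mu_q$, and let $c',p'$ belong to another value $\mu'$. For $t<\mu$, condition $(B_{p'})$ and \eqref{id1}--\eqref{id2} give
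\[
|c'|^2+p'\tau|Av|^2\ge|c'|^2+\tau|c'-v|^2\ge V^2+p\tau|Av|^2 .
\]
Now integrate over $t$ and, if $q>q_*$, add $p'(q-q_*)\ge q-q_*$. Since either $S(\mu_q)=q$ or $\mu_q=1$, we also obtain
\begin{align}\label{rho2}
\rho(q)-q=W(\mu_q)+(\mu_q^{-2}-1)S(\mu_q)=\int_0^{\mu_q}\big(s|v|^2-\tau|Av|^2\big)\,dt .
\end{align}

\subsection{A Bayesian lower bound}

Let $I\subset(0,1)$ be a compact interval and $K=\{k:k/L\in I\}$. A \emph{lift} is a map $g:I\to\cH$ with $\ip{\Lambda}{g}=1$ such that $g\in\ell^2$ and $|Ag|$ are continuous in $t$. It specifies how an observable coefficient is spread over the confounded frequencies. In the next lemma, the variables $\bar\zeta_k$ and $\tilde z_k$ are the same for all lifts under consideration, which will be essential in Section \ref{sec:adapt}.

\begin{lemma}\label{lem:bayes}
Let $N\to\infty$ with $N=O(n^{1/3})$. Fix a continuous $\tau:I\to(0,\infty)$, a finite set of lifts and a sequence of estimators $\hat f$, and put $s=\tau/(1+\tau)$. There are a law of the data and statistics $\bar\zeta_k$, $\tilde z_k$, $k\in K$, with the following properties.
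\begin{enumerate}
\item[a)] $\tilde z_k$ is a random scalar multiple of $\hat z_k$, and $\E|\bar\zeta_k|^2=\tau s+o(1)$ uniformly in $k\in K$.
\item[b)] For each of the lifts $g$ and each $Q$ with $\liminf q_n>\int_I\tau|Ag|^2dt$,
\[
\cR_n(\hat f;Q)\ge q_n+\int_I\big(s|g|^2-\tau|Ag|^2\big)dt+D_n(g)^2-o(1),
\]
where $D_n(g)^2=L^{-1}\sum_{k\in K}\E|\tilde z_k-\bar\zeta_kg|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose smooth even densities supported in $[-\log n,\log n]$, with variance one, bounded fourth moments and Fisher information tending to one. They can be obtained by multiplying the normal density by the square of a smooth cut-off and rescaling. Let $\xi_k,\xi_k'$ be independent variables with this density, and put $\zeta_k=\sqrt{\tau/2}\,(\xi_k+i\xi_k')$, $k\in K$. Given $\zeta$, let the observations be i.i.d.\ with
\begin{align}\label{cells}
P(X_1^\star=x)=\frac1N\Big(1+\frac2{\sqrt n}\Real\sum_{k\in K}\zeta_ke^{ikx}\Big)=\frac{1+o(1)}N .
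\end{align}
The error term is uniform, since $L\log n/\sqrt n\to0$.

The van Trees inequality \citep{GL:1995} states that, for a real parameter in a smooth model with a smooth compactly supported prior, the Bayes quadratic risk is at least the reciprocal of the sum of the expected Fisher information of the sample and the Fisher information of the prior. We apply it to the real and imaginary parts of $\zeta_k$, conditionally on all other coordinates. The grid averages of $4\cos^2kx$ and $4\sin^2kx$ equal $2$. Hence the two informations are $2+o(1)$ and $(2+o(1))/\tau$, and the posterior mean $\bar\zeta_k$ satisfies $\E|\zeta_k-\bar\zeta_k|^2\ge s-o(1)$. On the other hand, $\E|\zeta_k-sY_k|^2\le(1-s)^2\tau+s^2=s$. Thus, uniformly in $k\in K$,
\begin{align}\label{posterior}
\E|\zeta_k-\bar\zeta_k|^2=s+o(1),\qquad \E|\bar\zeta_k|^2=\tau-s+o(1)=\tau s+o(1).
\end{align}
Let $(\tilde z_k)_{k\in K}$ be the projection of $(\hat z_k)_{k\in K}$ onto the ball $L^{-1}\sum_{k\in K}|z_k|^2\le C_0$, where $C_0=1+\max_g\int_I\tau|g|^2dt$. This proves a).

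For b), put $S_g=\int_I\tau|Ag|^2dt$ and fix $0<\eta<\liminf q_n-S_g$. Consider
\[
f(\theta)=\frac1{2\pi}\Big(1+\frac2{\sqrt n}\Real\sum_{k\in K}\zeta_k\sum_{j\in\Z}g_j(k/L)\,e^{i(k+jN)\theta}\Big)\pm b\sin L\theta ,
\]
with an independent symmetric sign. Choose $b$ so that the last term contributes $q_n-S_g-\eta$ to the second sum in \eqref{parseval}; then $\pi b^2L^2\le Q$. By the Cauchy--Schwarz inequality, $\sum_j|g_j|$ is bounded on $I$. Hence $f$ tends uniformly to $1/(2\pi)$ and is a density for large $n$. The function $\sin L\theta$ integrates to zero over every cell. By \eqref{alias}, the cell probabilities of $f$ are therefore given by \eqref{cells}, whatever $g$, $b$ and the sign are.

Let $G$ be the event that
\[
\frac1L\sum_{k\in K}|\zeta_k|^2|Ag|^2\le S_g+\eta\qquad\text{and}\qquad\frac1L\sum_{k\in K}|\zeta_k|^2|g|^2\le C_0 .
\]
By Chebyshev's inequality, $P(G)\to1$. On $G$, we have $f\in\cF(Q)$, and the projection does not increase the loss. The sign is independent of $\zeta$ and of the data, and $|z_L|=|Az_L|$. So the term $k=L$ of the loss has conditional expectation at least $q_n-S_g-\eta$ given $G$. Averaging the risk over the prior conditioned on $G$ gives
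\[
\cR_n(\hat f;Q)\ge q_n-S_g-\eta+\E\Big[\mathbf 1_G\,\frac1L\sum_{k\in K}|\tilde z_k-\zeta_kg|^2\Big].
\]
The normalized sum has a bounded second moment, so the indicator can be removed at a cost $o(1)$. Finally,
\[
\E|\tilde z_k-\zeta_kg|^2=\E|\zeta_k-\bar\zeta_k|^2\,|g|^2+\E|\tilde z_k-\bar\zeta_kg|^2 .
\]
Insert \eqref{posterior} and let $\eta\to0$.
\end{proof}

\subsection{Exact asymptotics of the minimax risk}

For $0<\mu\le1$, define the even function $\kappa_\mu$ by $\kappa_\mu(\pm(t+2j))=c_j$ for $0<t<1$ and $j\in\Z$, with $c$ from Lemma \ref{lem:extremal}. Put $\kappa_\mu(0)=1$ and $\kappa_\mu=0$ at the other integers.

\begin{theorem}\label{thm:minimax}
Let $N\to\infty$ be even with $N=O(n^{1/3})$, and let $q_n=8\pi nQ/N^3$. Then
\[
R_{n,N}(Q)=\frac N{2\pi n}\big(\rho(q_n)+o(1)\big),
\]
and the kernel estimator with $\kappa=\kappa_{\mu}$, $\mu=\mu_{q_n}$, attains this risk. In particular, if $q_n\ge q_*$,
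\begin{align}\label{coarse}
R_{n,N}(Q)=\frac{4Q}{N^2}+\big(\gamma+o(1)\big)\frac N{2\pi n}.
\end{align}
\end{theorem}

\begin{proof}
Passing to subsequences, we may assume that $q_n\to q\in(0,\infty]$. Then $\mu_{q_n}\to\mu_q$, where $\mu_\infty=1$.

The function $\kappa_\mu$ satisfies $(B_p)$ with $p=\mu^{-2}$ for $0<t<1$. It also does so for $t=0$, where $c=\Lambda=e_0$, and for $t=1$, where $c=0$. By \eqref{upper} and bounded convergence, the normalized risk of the estimator is at most
\[
\frac{q_n}{\mu_{q_n}^2}+\frac1L\sum_{k=1}^{L-1}V(k/L,\mu_{q_n})^2=\rho(q_n)+o(1).
\]

For the lower bound, apply Lemma \ref{lem:bayes} with $I\subset(0,\mu_q)$, and with $\tau$ and $g=v$ belonging to $\mu_q$. Its assumption holds because $\int_I\tau|Av|^2dt<S(\mu_q)\le q$. Drop the term $D_n(v)^2$, let $I$ increase to $(0,\mu_q)$, and use \eqref{rho2}.
\end{proof}

\begin{remark}
Formula \eqref{coarse} identifies the second term even when it is of smaller order than the first. Section \ref{sec:fejer} shows that $0.36<\gamma<0.43$. A coarse quadrature, which is not used in any proof, suggests $\gamma\approx0.37$ and $q_*\approx0.25$.
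\end{remark}

\section{Density estimation with unknown radius}\label{sec:adapt}

The kernel $\kappa_1$ does not involve $Q$, so the radius is not needed above the critical value. Below it, one might expect that $\mu$ can be chosen from the data without loss, as for exact observations. The next theorem shows that the range of adaptation cannot be extended below the critical value at all.

\begin{theorem}\label{thm:adapt}
Let $N$ be even and $8\pi n/N^3\to\beta\in(0,\infty)$.
\begin{enumerate}
\item[a)] The kernel estimator with $\kappa=\kappa_1$ is asymptotically minimax on $\cF(Q)$ whenever $\beta Q\ge q_*$.
\item[b)] There is an absolute constant $q_\circ<q_*$ such that, if $q_\circ<\beta Q'<q_*\le\beta Q$, no sequence of estimators is asymptotically minimax on both $\cF(Q')$ and $\cF(Q)$.
\end{enumerate}
Consequently, a sequence of estimators that is asymptotically minimax for all $Q\ge Q_0$ exists if and only if $\beta Q_0\ge q_*$.
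\end{theorem}

\begin{proof}
By \eqref{upper}, the estimator in a) has normalized risk at most $q_n+\gamma+o(1)$. This tends to $\rho(\beta Q)$, which proves a).

For b), a star marks the quantities of Lemma \ref{lem:extremal} at $\mu=1$. Unstarred quantities belong to $\mu=1-\eps$, and $p=\mu^{-2}$.

\emph{Step 1: a second lift.} For $0<t<1$, let
\[
H_p=\max\big\{|c_*-g|^2-p|Ag|^2:\ g\in\cH,\ \ip{\Lambda}{g}=1\big\}.
\]
By Lemma \ref{lem:basic}\,b), the objective is strictly concave on the hyperplane and tends to $-\infty$ as $|Ag|\to\infty$, locally uniformly in $(t,p)$. So there is a unique maximizer $g_p$. The compactness argument for Lemma \ref{lem:extremal}\,a) shows that $g_p$ and $|Ag_p|$ are continuous in $(t,p)$. Since $c_*$ satisfies $(B_1)$ with equality at $v_*$, we have $g_1=v_*$ and
\begin{align}\label{H}
-(p-1)|Av_*|^2\le H_p\le-(p-1)|Ag_p|^2\le0 .
\end{align}
In particular, $|Ag_p|\le|Av_*|$. By dominated convergence,
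\[
\tilde q(p)=\int_0^1\tau_*|Ag_p|^2dt
\]
is continuous, and $\tilde q(p)\le\tilde q(1)=q_*$. Using \eqref{id2}, put
\begin{align}\label{J}
J(p)=\int_0^1\big(|c_*|^2+\tau_*|c_*-g_p|^2\big)dt=\int_0^1\big(s_*|g_p|^2+\tau_*s_*|g_p-v_*|^2\big)dt .
\end{align}

\emph{Step 2: $J(p)>\rho(\tilde q(p))$ for all small $\eps>0$.} By \eqref{rho},
\begin{align}\label{gap}
J(p)-\rho(\tilde q(p))\ge J(p)-p\,\tilde q(p)-W(\mu)=\int_0^1\big(|c_*|^2+\tau_*H_p-V^2\big)dt .
\end{align}
For $t<\mu$, insert $g=v$ in the definition of $H_p$ and use \eqref{id1}--\eqref{id2}. This gives
\[
|c_*|^2+\tau H_p-V^2\ge(1+\tau)|c_*-c|^2\ge\ip{\Lambda}{c_*-c}^2=(s_*-s)^2 ,
\]
and the same is trivially true for $t\ge\mu$.

Next, $1+\tau\ge\mu(1+\tau_*)$. For $t<\mu$ this follows from Lemma \ref{lem:extremal}\,c), and for $t\ge\mu$ from $1+\tau_*\le1/t$. Hence $\tau_*-\tau\le\eps(1+\tau_*)$, and \eqref{H} yields
\[
(\tau_*-\tau)H_p\ge-\eps(p-1)(1+\tau_*)|Av_*|^2\ge-\eps(p-1)|v_*|^2 .
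\]
The function $|v_*|^2\le C^2(1-t)^{-2/3}$ is integrable. Therefore, the right-hand side of \eqref{gap} is at least
\[
\int_0^1(s-s_*)^2dt-O(\eps^2).
\]
Fix $\eta>0$, and consider the values of $t$ with $\eta\sqrt\eps\le1-t\le2\eta\sqrt\eps$. For small $\eps$, Lemma \ref{lem:extremal}\,d) gives
\[
s\ge C_1\eta^{2/3}\eps^{2/3}-\eps,\qquad s_*\le C_2\eta^{4/3}\eps^{2/3},
\]
with absolute constants $C_1,C_2>0$. Choose $\eta$ so small that $C_2\eta^{2/3}\le C_1/2$. Then $\int_0^1(s-s_*)^2dt$ is at least a positive multiple of $\eps^{11/6}$. Since $11/6<2$, the claim holds for $p$ in some interval $(1,p_0]$.

By $(B_1)$, we have $J(p)\le\gamma+q_*=\rho(q_*)$. So the claim forces $q_\circ:=\tilde q(p_0)<q_*$. By continuity, every $\beta Q'\in(q_\circ,q_*)$ equals $\tilde q(p)$ for some $p\in(1,p_0)$. Fix this $p$.

\emph{Step 3: the two priors.} Let $\hat f$ be asymptotically minimax on $\cF(Q)$, so that $\cR_n(\hat f;Q)\to\beta Q+\gamma$. Apply Lemma \ref{lem:bayes} with the function $\tau_*$ and the two lifts $v_*$ and $g_p$. For $v_*$ and the radius $Q$, it gives, together with \eqref{id1},
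\[
\limsup D_n(v_*)^2\le\gamma-\int_IV_*^2dt=:\delta_I^2 .
\]
By the triangle inequality and part a) of that lemma,
\[
\liminf D_n(g_p)\ge\Big(\int_I\tau_*s_*|g_p-v_*|^2dt\Big)^{1/2}-\delta_I .
\]
Since $\beta Q'=\tilde q(p)>\int_I\tau_*|Ag_p|^2dt$, the lemma also applies to $g_p$ and the radius $Q'$. It yields
\[
\liminf\cR_n(\hat f;Q')\ge\int_Is_*|g_p|^2dt+\liminf D_n(g_p)^2 .
\]
Let $I$ increase to $(0,1)$. Then $\delta_I\to0$, and \eqref{J} and Step 2 show that
\[
\liminf\cR_n(\hat f;Q')\ge J(p)>\rho(\beta Q').
\]
By Theorem \ref{thm:minimax}, $\hat f$ is not asymptotically minimax on $\cF(Q')$.
\end{proof}

\section{Fej\'er estimators with measurement error corrections}\label{sec:fejer}

The uniform distribution on $[-\pi/N,\pi/N]$ has the Fourier coefficients $\lambda(k/L)$. For this error distribution, the three density estimators of \cite{KMO:2024} are
\[
\hat f^{(r)}_{m,n}(\theta)=\frac1{2\pi}\sum_{k=-m}^m\Big(1-\frac{|k|}{m+1}\Big)\lambda(k/L)^r\,\hat\phi_k\,e^{ik\theta},\qquad r\in\{1,0,-1\}.
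\]
Here $r=1$ is the Berkson correction, $r=0$ ignores the rounding, and $r=-1$ treats it as a classical error, in which case we require $m<N$. They are kernel estimators with $\kappa(u)=\lambda(u)^r(1-|u|/\mu)_+$ and $\mu=(m+1)/L$. Let $R^{(r)}_{n,N}(Q)$ be the infimum over $m$ of their maximal MISE on $\cF(Q)$.

Taylor expansion gives, for $|u|<2$,
\[
\lambda(u)^2\le1-\frac{\pi^2u^2}{12}+\frac{\pi^4u^4}{360},\qquad
\lambda(u)^{-2}\ge1+\frac{\pi^2u^2}{12}+\frac{\pi^4u^4}{240}.
\]
Put $\underline W(\mu)=\mu/3+0.027\mu^3+0.003\mu^5$. We integrate the two bounds against $(1-u/\mu)^2$ and use Lemma \ref{lem:extremal}\,a). This yields
\begin{align}
\int_0^\mu\lambda(u)^2\Big(1-\frac u\mu\Big)^2du&\le\frac\mu3-\frac{\pi^2\mu^3}{360}+\frac{\pi^4\mu^5}{37800}&&(\mu\le2),\label{WB}\\
W(\mu)&\ge\frac\mu3+\frac{\pi^2\mu^3}{360}+\frac{\pi^4\mu^5}{25200}\ge\underline W(\mu)&&(\mu\le1).\label{Wlow}
\end{align}

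\begin{proposition}\label{prop:berkson}
For all $n$, $Q$ and even $N$, with $\mu=(m+1)/L$,
\[
\cR_n(\hat f^{(1)}_{m,n};Q)\le
\begin{cases}
(\mu^{-2}+\frac12)\,q_n+\underline W(\mu)-0.054\mu^3,&\mu\le1,\\[2pt]
q_n+0.4271,&\mu=3/2 .
\end{cases}
\]
If $L$ is odd and $m+1=\lceil3L/2\rceil$, the second bound holds up to a factor $1+O(1/L)$.
\end{proposition}

\begin{proof}
Combine \eqref{upper} with Lemma \ref{lem:bias} in Appendix \ref{app:B}. Since $\kappa^2$ is nonincreasing on $[0,\infty)$, the sum in \eqref{upper} is at most the integral in \eqref{WB}.
\end{proof}

From \eqref{Wlow}, we get $\gamma>0.36$. For $\mu=3/2$, the Berkson--Fej\'er vector $c$ satisfies $(B_1)$, so that $V(t,1)\le|c|$ by Lemma \ref{lem:extremal}\,b). Hence $\gamma\le0.4271$ by \eqref{WB}.

\begin{theorem}\label{thm:fejer}
Let $N\to\infty$ be even.
\begin{enumerate}
\item[a)] We have $\liminf R_{n,N}(Q)/R^{(1)}_{n,N}(Q)\ge9/10$.
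\item[b)] Let $q_n\to q\in(0,\infty)$. No estimator $(2\pi)^{-1}\sum_k\omega_k\hat\phi_ke^{ik\theta}$ with real weights $\omega_k=\omega_{-k}$ that are nonnegative for $|k|<N$ is asymptotically minimax on $\cF(Q)$, even if the weights depend on the data. This covers $\hat f^{(r)}_{m,n}$ with any data-dependent order.
\item[c)] Let $2m_{opt}/N\to a$, where $0<a\le a_0$ and $a_0$ is a small absolute constant. Then
\[
\frac{R_{n,N}(Q)}{R^0_n(Q)}=1+\frac{4\pi^2a^2}{720}+O(a^4)+o(1),\qquad
\frac{R^{(r)}_{n,N}(Q)}{R^0_n(Q)}=1+\frac{(5+r)\pi^2a^2}{720}+O(a^4)+o(1),
\]
with absolute constants in the $O$-terms.
\end{enumerate}
\end{theorem}

\begin{proof}
a) We may assume that $q_n\to q\in[0,\infty]$. If $q=0$, Proposition \ref{prop:berkson} with $m+1=\lceil m_{opt}\rceil$ gives
\[
R^{(1)}_{n,N}(Q)\le\frac{Q}{(m+1)^2}+\frac{2Q}{N^2}+\frac{m+1}{3\pi n}=(1+o(1))R_n^0(Q).
\]
The rounded sample is a function of the exact one, so $R_{n,N}(Q)\ge(1-o(1))R^0_n(Q)$ by the theorem of \cite{EP:1982}. Thus the ratio tends to one. If $q=\infty$, it tends to one by \eqref{coarse} and the second bound of the proposition.

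Let $0<q<\infty$. Let $\mu\in(0,1]$ minimize $q/\mu^2+\underline W(\mu)$, and denote the minimum by $\underline\rho$. By \eqref{Wlow}, $\rho(q)\ge\underline\rho$. We have $q\ge\mu^3\underline W'(\mu)/2$, with equality if $\mu<1$. Hence there are two cases.

In the first case, $\mu^3/6\le q\le0.22\mu^3$. Then $\underline\rho\ge\mu/2+0.027\mu^3\ge0.527\mu^3$. With $m+1=\lceil\mu L\rceil$, the first bound of the proposition tends to
\[
\underline\rho+\frac q2-0.054\mu^3\le\underline\rho+0.056\mu^3\le\frac{10}9\,\underline\rho .
\]
In the second case, $\mu=1$ and $q>0.22$. The second bound then tends to
$q+0.4271\le\frac{10}9(q+0.3633)\le\frac{10}9\underline\rho$. Theorem \ref{thm:minimax} completes the proof of a).

\smallskip
b) Take $v$ and $\tau$ at $\mu_q$. Since $\lambda_0,\lambda_{-1}>0$ and $u_0^2<\nu<u_{-1}^2$, formula \eqref{explicit} shows that $v_0>0>v_{-1}$. In Lemma \ref{lem:bayes}, the coordinates $0$ and $-1$ of $\tilde z_k$ form a scalar multiple of the nonnegative vector $(\omega_k,\omega_{k-N})$. Dividing by $\bar\zeta_k$ and taking real parts, we obtain
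\[
|\tilde z_k-\bar\zeta_kv|^2\ge|\bar\zeta_k|^2\min\{v_0^2,v_{-1}^2\}.
\]
Keeping the term $D_n(v)^2$ in the proof of Theorem \ref{thm:minimax} now gives
\[
\liminf\cR_n(\hat f;Q)\ge\rho(q)+\int_0^{\mu_q}\tau s\min\{v_0^2,v_{-1}^2\}\,dt>\rho(q).
\]

\smallskip
c) Here $q_n\to q=a^3/6$ and $2\pi nR_n^0(Q)/N\to a/2$. Put $\psi(t)=(1-\kappa(t)\lambda(t))/t$. For $t\le\mu\le1/2$,
\[
\psi(t)=\frac1\mu+\frac{(r+1)\pi^2}{24}\,t\Big(1-\frac t\mu\Big)+O(\mu^3),\qquad
\int_0^\mu\kappa^2du=\frac\mu3-\frac{r\pi^2\mu^3}{360}+O(\mu^5).
\]
Both $\sup_{t\le\mu}\psi(t)^2$ and $\psi(\mu/2)^2$ equal $\mu^{-2}+(r+1)\pi^2/48+O(\mu^2)$. By Lemma \ref{lem:basic}\,c) and $\sum_{j\ne0}\lambda_j^2=O(t^2)$, condition $(B_p)$ holds for all $t$ with a value $p$ of the same form. So, by \eqref{upper}, the limiting normalized risk is at most
\begin{align}\label{expansion}
\frac q{\mu^2}+\frac\mu3+\frac{(r+1)\pi^2q}{48}-\frac{r\pi^2\mu^3}{360}+O(q\mu^2+\mu^5).
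\end{align}
At $\mu=a$, this equals $a/2+(5+r)\pi^2a^3/1440+O(a^5)$. Since $R_{n,N}\le R^{(-1)}_{n,N}$, all upper bounds follow.

For the lower bounds, first let $r\in\{0,1\}$, and take any orders with $(m+1)/L\to\mu\in[0,\infty]$ along a subsequence. Fix $t\in(0,1)$. Let $f(\theta)=1/(2\pi)+b\cos(\lfloor tL\rfloor\theta)$ with $\theta_1(f)=Q$, so that $b\to0$. Then $\Var Y_k\to1$ uniformly in $0<k<L$. By \eqref{parseval}, the limiting normalized risk is at least $q\psi(t)^2+\int_0^1\kappa^2du$, where $\kappa$ is the limit of the multipliers.

If $\mu=0$, this bound tends to infinity as $t\to0$. If $\mu>1/2$, it is at least $2/(3\pi^2)>a$. Otherwise, take $t=\mu/2$. The bound then has the form \eqref{expansion}. It is also at least $q/\mu^2+4\mu/(3\pi^2)$, and so it exceeds $a$ unless $\mu\asymp a$. In that range,
\[
\frac q{\mu^2}+\frac\mu3-\frac a2=\frac{(\mu-a)^2(2\mu+a)}{6\mu^2}\asymp\frac{(\mu-a)^2}a,\qquad
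\mu^3-a^3=O(a^2|\mu-a|).
\]
Hence \eqref{expansion} is at least its value at $\mu=a$ minus $O(a^5)$.

Finally, \eqref{Wlow} gives $\rho(q)\ge\min_\mu\{q/\mu^2+\mu/3+\pi^2\mu^3/360\}$. The same minimization yields the lower bound for $R_{n,N}$, and therefore for $R^{(-1)}_{n,N}$.
\end{proof}

\begin{remark}
Suppose that $N\to\infty$ and $q_n\to\infty$, and that $m\sim m_{opt}$ is chosen as for exact data. Then $c\to\Lambda$ for the Berkson--Fej\'er estimator. At $f(\theta)=1/(2\pi)+b\sin L\theta$ with $\theta_1(f)=Q$, its MISE is therefore $4Q/N^2+(1+o(1))N/(2\pi n)$. The second term is more than twice the one in \eqref{coarse}. If $4$ divides $N$, the order $m=3N/4-1$ guarantees $4Q/N^2+0.4271\,N/(2\pi n)$ for every $n$ and $Q$. For monthly data, this is $m=8$.
\end{remark}

\section{Concluding remarks}

Over first-order Sobolev balls, the Berkson--Fej\'er estimator of the best order leaves room for an asymptotic improvement of at most 10\%. If the rounding is fine, the classical correction is preferable to the Berkson correction, in line with Sheppard's corrections. If it is coarse, the order should stop growing with the sample size. When $n/N^3$ has a finite positive limit, no method is exactly minimax for all radii at once.

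Theorem \ref{thm:adapt} shows that the price of adaptation is positive, but does not evaluate it, and it may be numerically small. Its exact value remains open, as do the corresponding questions for smoother classes and for cells of unequal length.

\part*{Appendix}
\appendix

\section{Auxiliary results for Section \ref{sec:minimax}}\label{app:A}

For $0<t<1$, write $\Delta_j=u_j^2-1$ and $\alpha=1-t^2=-\Delta_0$. For $j\ne0$, we have $\Delta_j\ge(2-t)^2-1\ge\alpha$.

\begin{lemma}\label{lem:basic}
Let $0<t<1$.
\begin{enumerate}
\item[a)] $\sum_j\lambda_j^2=1$ and $\sum_j\lambda_j^2/\Delta_j=-1$.
\item[b)] If $w\in\cH$ and $\ip{\Lambda}{w}=0$, then $|Aw|^2\ge(1+\alpha^2/2)|w|^2$.
\item[c)] For $p\ge1$, the vector $c=c_0e_0$ satisfies $(B_p)$ if
\begin{align}\label{criterion}
\frac{(1-c_0\lambda_0)^2}{t^2}+c_0^2\sum_{j\ne0}\frac{\lambda_j^2}{u_j^2-1/p}\le p .
\end{align}
\end{enumerate}
\end{lemma}

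\begin{proof}
a) We have $\lambda_j^2=\sigma^2/u_j^2$ with $\sigma=(2/\pi)\sin(\pi t/2)$. The partial fraction expansion of $1/\sin^2$ gives $\sum_ju_j^{-2}=\sigma^{-2}$. The series $\sum_j\Delta_j^{-1}=\frac12\sum_j\big((u_j-1)^{-1}-(u_j+1)^{-1}\big)$ telescopes to zero. Now use $u_j^{-2}\Delta_j^{-1}=\Delta_j^{-1}-u_j^{-2}$.

b) Put $T=\sum_{j\ne0}\Delta_jw_j^2$. By a) and the Cauchy--Schwarz inequality,
\[
\lambda_0^2w_0^2=\Big(\sum_{j\ne0}\lambda_jw_j\Big)^2\le\Big(\frac{\lambda_0^2}\alpha-1\Big)T ,
\]
so that $\alpha w_0^2\le(1-\alpha)T$. Hence $|Aw|^2-|w|^2=T-\alpha w_0^2\ge\alpha T$, while $\alpha|w|^2\le2T$.

c) The left-hand side of $(B_p)$ equals
\[
\Big((c_0\lambda_0-1)z_0+c_0\sum_{j\ne0}\lambda_jz_j\Big)^2+\sum_{j\ne0}z_j^2 .
\]
By \eqref{criterion} and the Cauchy--Schwarz inequality, the first square is at most $pt^2z_0^2+\sum_{j\ne0}(pu_j^2-1)z_j^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extremal}]
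\emph{Parts a) and b).} The choice $v=e_0/\lambda_0$ gives the lower bound for $V$. Any feasible $v$ has the form $e_0/\lambda_0+w$ with $\ip{\Lambda}{w}=0$. Since $\lambda_0\ge2/\pi$, Lemma \ref{lem:basic}\,b) gives
\begin{align}\label{coercive}
|v|-|Av|/\mu\le\pi-\big(1-(1+\alpha^2/2)^{-1/2}\big)|Aw| .
\end{align}
Thus the feasible vectors with a positive value are bounded in $\cH$, uniformly for $t$ bounded away from $1$. Bounded subsets of $\cH$ are relatively compact in $\ell^2$, and $|Av|$ is lower semicontinuous. So a maximizer $v$ exists. Its first-order condition is
\begin{align}\label{foc}
\frac{\ip{v}{w}}{|v|}-\frac{\ip{Av}{Aw}}{\mu|Av|}=V\ip{\Lambda}{w},\qquad w\in\cH,
\end{align}
where the multiplier is identified by taking $w=v$. Since $1-s=|Av|/(\mu|v|)$, we have $|c|=V$ and $\nu=\mu|Av|/|v|\in[\mu t,1)$. Taking $w=e_j$ gives \eqref{explicit}.

The function $g\mapsto|c-g|^2-p|Ag|^2$ is concave on the hyperplane $\ip{\Lambda}{g}=1$ by Lemma \ref{lem:basic}\,b). It vanishes at $v$. Its derivative at $v$ is $2|Av|/\mu$ times the left-hand side of \eqref{foc}, and so it vanishes along the hyperplane. Hence the function is nonpositive there. By scaling, $(B_p)$ holds whenever $\ip{\Lambda}{z}\neq0$, and the remaining case follows from Lemma \ref{lem:basic}\,b).

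If $c'$ satisfies $(B_p)$, then $|c'|\ge|v|-|c'-v|\ge V$. These vectors form a convex set, so its element $c$ of minimal norm is unique. Therefore $v=c/\ip{\Lambda}{c}$ is unique as well. For $c_0=\alpha/\lambda_0$ and $p=1$, the left-hand side of \eqref{criterion} equals $1-c_0^2$. Hence $V\le\alpha/\lambda_0\le\pi(1-t)$.

For continuity, let $(t_l,\mu_l)\to(t,\mu)$, with maximizers $v_l$ and values $V_l$. By \eqref{coercive}, we may assume that $v_l\to v'$ in $\ell^2$, and $v'$ is feasible at $t$. Comparing $v_l$ with $v/\ip{\Lambda(t_l)}{v}$ and using Fatou's lemma, we get
\[
V\le\liminf V_l\le\limsup V_l\le|v'|-|Av'|/\mu .
\]
Thus $v'=v$ and $V_l\to V$. It follows that $|Av|=\mu(|v|-V)$ is continuous too.

\smallskip
\emph{Part c).} Let $v,v'$ belong to $\mu<\mu'$. Their optimality gives
\[
\frac{|Av'|-|Av|}{\mu'}\le|v'|-|v|\le\frac{|Av'|-|Av|}{\mu}.
\]
Hence $|Av'|\ge|Av|$ and $|v'|\ge|v|$. Since $1/\mu<|v|/|Av|$, the second inequality also gives $|v'|\le|v|\,|Av'|/|Av|$.

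\smallskip
\emph{Part d).} Let $2\eps\le d\le1/2$. Then $\nu\ge3/8$ and $d/2\le V\le\pi d$. Also $s=V/|v|\le V$, since $|v|\ge1$. Put $\bar v=v/|v|$ and $y=1-\nu$. Multiply the identity
\[
\frac1{1-u_j^2}=\frac1{\nu-u_j^2}-\frac y{(\nu-u_j^2)^2}+\frac{y^2}{(\nu-u_j^2)^2(1-u_j^2)}
\]
by $\nu^2V^2\lambda_j^2$ and sum over $j$. By Lemma \ref{lem:basic}\,a) and \eqref{explicit}, we obtain
\begin{align}\label{key}
y^2\sum_j\frac{\bar v_j^2}{1-u_j^2}=\nu^2V^2+y-\nu s=\nu^2V^2+1-\mu^2+\mu^2s^2\asymp d^2+\eps .
\end{align}
Next, $y_1:=\sum_j\bar v_j^2(1-u_j^2)=1-\mu^2(1-s)^2$, and
\[
\sum_j\frac{\bar v_j^2}{1-u_j^2}=\frac{y_1}{\alpha^2}+\vartheta,\qquad
\vartheta=\sum_{j\ne0}\bar v_j^2\Big(\frac{\Delta_j}{\alpha^2}-\frac1{\Delta_j}\Big)\ge0 .
\]
For $j=-1$, the bracket equals $8/((2-d)^2(2+d))\le4$. For $j\notin\{0,-1\}$, we have $\Delta_j\ge1$ and $|\bar v_j|\le V|\lambda_j|/\Delta_j$. These terms therefore contribute at most $V^2/\alpha^2\le\pi^2$. So $\vartheta$ is bounded.

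Since $y\asymp y_1\asymp s+\eps$ and $\alpha\asymp d$, relation \eqref{key} becomes
\[
y^3/d^2+\vartheta y^2\asymp d^2+\eps .
\]
In particular, $y^3=O(d^2(d^2+\eps))$, and hence $y^2=O(d^{2/3}(d^2+\eps))$. If $d_0$ is small enough, the term $\vartheta y^2$ can therefore be dropped for $d\le d_0$. This proves the first claim.

For $\mu=1$, it gives $s\asymp d^{4/3}$ and $|v|=V/s\asymp d^{-1/3}$ when $d\le d_0$. For $d>d_0$, the norm $|v|$ is bounded by \eqref{coercive}. Part c) extends the upper bound to all $\mu$.
\end{proof}

\section{Auxiliary results for Section \ref{sec:fejer}}\label{app:B}

\begin{lemma}\label{lem:bias}
Let $\kappa(u)=\lambda(u)(1-|u|/\mu)_+$. Then $(B_p)$ holds for all $t\in[0,1]$
\begin{enumerate}
\item[a)] with $p=\mu^{-2}+1/2$, if $\mu\le1$;
\item[b)] with $p=1$, if $\mu=3/2$;
\item[c)] with $\sqrt p=1+\sqrt2\,(2/3-1/\mu)$, if $3/2\le\mu\le2$.
\end{enumerate}
\end{lemma}

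\begin{proof}
By continuity, it suffices to consider $0<t<1$. Suppose first that $t<\mu\le2-t$. Then $c=\lambda_0he_0$ with $h=1-t/\mu$. Since $\sum_{j\ne0}\lambda_j^2=1-\lambda_0^2\le\pi^2t^2/12$, the left-hand side of \eqref{criterion} is at most
\begin{align}\label{crit2}
\Big(\frac1\mu+\frac{\pi^2}{12}ht\Big)^2+\frac{\pi^2}{12}\,\frac{h^2t^2}{(2-t)^2-1/p}.
\end{align}

a) For $t\ge\mu$, we have $c=0$ and the claim is clear. For $t<\mu$, use $ht\le\mu/4$, $h\le1-t$ and $(2-t)^2-1/p\ge(2-t)^2-2/3\ge3(1-t)$. As $t^2(1-t)\le4/27$, expression \eqref{crit2} is at most
\[
\mu^{-2}+\frac{\pi^2}{24}+\Big(\frac{\pi^2}{48}\Big)^2+\frac{\pi^2}{243}<\mu^{-2}+0.495 .
\]

b) For $t\le1/2$, we have $ht\le1/3$. So \eqref{crit2} is at most $(2/3+\pi^2/36)^2+\pi^2/135<0.96$.

Let $t=1-d$ with $0<d<1/2$. The concave function $|c-g|^2-|Ag|^2$ on the hyperplane $\ip{\Lambda}{g}=1$ is maximal where $c_j+\Delta_jg_j$ is proportional to $\lambda_j$. By Lemma \ref{lem:basic}\,a), the factor of proportionality is $T_2-1$ and the maximum is $(1-T_2)^2-T_1$, where
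\[
T_1=-\sum_j\frac{c_j^2u_j^2}{\Delta_j},\qquad T_2=-\sum_j\frac{\lambda_jc_j}{\Delta_j}.
\]
The nonzero coordinates of $c$ are $c_0=\lambda_0(1+2d)/3$ and $c_{-1}=\lambda_{-1}(1-2d)/3$. With $y=d^2<1/4$, we find
\[
T_1=\frac2{\pi^2}(1-y)^2\,\Pi\,\frac{1+4y/9}{1-y/4},\qquad
T_2=\frac6{\pi^2}\,\Pi\,\frac{1+y}{1-y/4},
\]
where
\[
\Pi=\frac{\cos^2(\pi d/2)}{(1-y)^2}=\prod_{l\ge1}\Big(1-\frac y{(2l+1)^2}\Big)^2\in[1-y/2,\,1].
\]
For $y\le1/4$, we have $(1-y/2)(1+4y/9)\ge1-y/4$ and $(1-y/2)(1+y)\ge(1-y/4)(1+y/2)$. Hence $\sqrt{T_1}\ge0.45(1-y)$ and $0.6+0.3y\le T_2\le8/\pi^2$. It follows that
\[
0<1-T_2\le0.4-0.3y\le0.45(1-y)\le\sqrt{T_1}.
\]
So the maximum is nonpositive, and $(B_1)$ follows as in the proof of Lemma \ref{lem:extremal}.

c) Let $c'$ be the vector for $\mu=3/2$. Only the coordinates $0$ and $-1$ of $c$ and $c'$ can differ, and $|\lambda_ju_j|\le t$. Thus $|c-c'|\le\sqrt2\,t\,(2/3-1/\mu)$. Since $|\ip{\Lambda}{z}|\le|z|\le|Az|/t$, the claim follows from b) and the triangle inequality.
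\end{proof}

\end{document}
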